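\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\pf}[1]{\bigskip\centerline{\em Proof of #1}\nopagebreak\smallskip}

\begin{document}

\title{\bf How many nonzero weights does an optimal-$k$ difference sequence need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For an equally spaced design, the optimal-$k$ difference sequence minimizes the asymptotic variance of the residual variance estimator among sequences of order $r$ that annihilate polynomials of degree $k$. We ask how many of the weights can be zero when neither $r$ nor $k$ may change. For all $0\le k<r$, the number of nonzero weights needed to attain the optimal-$k$ excess variance within a constant factor is of exact order $k+1+\{r/(k+1)\}^{1/2}$. For fixed $k$ and $r\to\infty$, even the constant need not be lost: for any $\gamma>0$, the optimum is attained asymptotically by one sequence with $r^{2/3+\gamma}$ nonzero weights, or by two sequences with $r^{1/2+\gamma}$ each. The exponent $1/2$ is best possible; we do not know whether $2/3$ is. Asymmetry is essential, since a parity argument shows that symmetric and antisymmetric sequences need of order $r/\{(k+1)\log r\}$ weights at least. Under normal errors, these results also give the order of the largest breakdown point that a difference-based M-estimator of scale can have at nearly optimal efficiency.
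\end{abstract}

\section{Introduction}

Consider the nonparametric regression model
\[
Y_i=g(x_i)+\varepsilon_i,\qquad x_i=i/n,\quad i=1,\dots,n,
\]
where $g$ is an unknown mean function and the errors are independent and identically distributed with mean zero and variance $\sigma^2>0$. Difference-based methods estimate $\sigma^2$ without fitting $g$. Given real weights $d=(d_0,\dots,d_r)$ with $\sum d_j=0$ and $\sum d_j^2=1$, the estimator is
\begin{equation}\label{est}
\hat\sigma^2=\frac1{n-r}\sum_{i=1}^{n-r}\Delta_i^2,\qquad \Delta_i=\sum_{j=0}^rd_jY_{i+j}.
\end{equation}
For smooth $g$ and errors with a finite fourth moment, its variance is asymptotically $n^{-1}\{{\rm var}(\varepsilon^2)+4\sigma^4\delta(d)\}$, where
\[
\delta(d)=\sum_{c=1}^rD_c^2,\qquad D_c=\sum_{j=0}^{r-c}d_jd_{j+c}.
\]
We call $\delta(d)$ the excess variance of the sequence.

The choice of $d$ has a long history. Rice (1984) took $r=1$, and Gasser et al.\ (1986) used second differences to reduce the bias. Hall et al.\ (1990) showed that the smallest excess variance at order $r$ is $1/(4r)$, and Dette et al.\ (1998) compared these choices in finite samples. Dai et al.\ (2022) placed them in one family. Their \emph{optimal-$k$ difference sequence} minimizes $\delta(d)$ among sequences of order $r$ that annihilate polynomials of degree $k$. We write $\delta_k(r)$ for the minimum.

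The member of the family that Dai et al.\ recommend is $(1,0,-3,2)/\sqrt{14}$, and they point out that its zero makes it as simple to use as a second difference. Both sequences involve three observations and annihilate straight lines, yet the zero lowers $\delta$ from $17/36$ to $1/4$. This suggests separating two quantities that are usually identified. The order $r$, together with $k$, controls the bias. The number $m$ of nonzero weights is the number of differences that one outlier contaminates. For images, Hall et al.\ (1991) compared configurations of pixels and recommended averaging linear ones, and Munk et al.\ (2005) studied schemes of a given length in higher dimensions. We know of no work that determines how small $m$ can be for given $r$ and $k$.

In this paper, we answer this question. When $m$ exceeds an absolute multiple of $k+1$, the smallest excess variance is of order $(k+1)/r+m^{-2}$, with absolute constants. It follows that, over the whole range $0\le k<r$, order $k+1+\{r/(k+1)\}^{1/2}$ nonzero weights are necessary and sufficient for coming within a constant factor of $\delta_k(r)$. For fixed $k$, we then attain $\{1+o(1)\}\delta_k(r)$ itself, at the same order $r$, with all but a vanishing fraction of the weights equal to zero. Finally, we prove that sequences with either kind of mirror symmetry cannot share the square-root saving.

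The nearest related phenomenon we know occurs on the Boolean cube. Gur and Tamuz (2013) showed that a non-Boolean function with $m$ Fourier coefficients is non-Boolean on a fraction of at least order $m^{-2}$ of the points. Haviv and Regev (2015) showed that this is tight, using a sum of two subspace indicators. Their example suggested to us that so few coefficients might suffice here. The construction below is different, since it must work on a window of integers, with real weights and vanishing moments.

Section 2 reviews the optimal-$k$ problem, and Section 3 gives the main results and the construction. Section 4 treats the resulting estimator, Section 5 its robust version, and Section 6 the remaining questions. The proofs are in the Appendix.

\section{Optimal-$k$ difference sequences}

\subsection{The optimization problem}

For $0\le k<r$, let $\mathbb S_{r,k}$ be the set of $d\in\mathbb R^{r+1}$ such that
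\[
\sum_{j=0}^r d_j^2=1,\qquad \sum_{j=0}^r j^sd_j=0\quad(s=0,\dots,k).
\]
We allow the end weights to vanish, so that ``order $r$'' means order at most $r$. Then $\delta_k(r)=\min\{\delta(d):d\in\mathbb S_{r,k}\}$. The case $k=0$ gives the sequence of Hall et al.\ (1990), and $k=r-1$ gives the ordinary $r$th difference. Dai et al.\ (2022) give a closed form for $\delta_k(r)$, which our proofs do not use.

\subsection{The transfer function}

Put $f(\theta)=\sum d_je^{\iu j\theta}$, and let $\|\cdot\|$ be the $L^2$ norm for the measure $d\theta/(2\pi)$ on $[-\pi,\pi]$. The moment conditions say that $f(\theta)=O(\theta^{k+1})$ at zero. Since $|f|^2=1+2\sum_cD_c\cos c\theta$, they imply
\begin{equation}\label{mom}
\sum_{c=1}^rD_c=-\frac12,\qquad \sum_{c=1}^rc^{2s}D_c=0\quad(s=1,\dots,k),
\end{equation}
as in Lemma 1 of Dai et al.\ (2022). Moreover, $2\delta(d)=\||f|^2-1\|^2$. A good sequence is thus one whose transfer function vanishes at zero but has nearly constant modulus.

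Shifting the indices changes nothing, so we shall work with frequencies in $[-r/2,r/2]$. We may also postpone normalization. If $f$ is any nonzero trigonometric polynomial with real coefficients, and $\delta$ refers to $f/\|f\|$, then $\min_{t>0}\|t|f|^2-1\|^2=2\delta/(1+2\delta)$. Hence, for any $t>0$,
\begin{equation}\label{norm}
\|t|f|^2-1\|^2\le e<1\quad\Longrightarrow\quad 2\delta\le e/(1-e).
\end{equation}

\section{Sparse optimal-$k$ difference sequence}

\subsection{Definition}

Let $\delta_k(r,m)$ be the minimum of $\delta(d)$ over those $d\in\mathbb S_{r,k}$ with at most $m$ nonzero weights. We call a minimizer a \emph{sparse optimal-$k$ difference sequence}. By the nonsingularity of Vandermonde matrices, one exists exactly when $m\ge k+2$. Clearly $\delta_k(r,r+1)=\delta_k(r)$.

We also consider two variants. First, $\delta_k^{\rm sym}(r,m)$ is the same minimum over sequences with mirror symmetry. This means that, for some integer $s$, either $d_j=d_{s-j}$ for all $j$ or $d_j=-d_{s-j}$ for all $j$, the sequence being extended by zeros. All ordinary differences have this property.

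Second, $\delta_k^{\rm pair}(r,m)$ refers to a weighted average of two estimators of the form (\ref{est}), each using a member of $\mathbb S_{r,k}$ with at most $m$ nonzero weights. Its $D_c$ are the corresponding averages, so $|f|^2$ is replaced by a sum $|f_1|^2+|f_2|^2$ of mean one. Relations (\ref{mom}) and (\ref{norm}) remain valid. By the Fej\'er--Riesz theorem such a sum equals $|f|^2$ for a single member of $\mathbb S_{r,k}$, so $\delta_k^{\rm pair}(r,m)\ge\delta_k(r)$.

\subsection{Properties}

\begin{theorem}\label{t1}
There are absolute constants $C_0$ and $C$ such that, whenever $C_0(k+1)\le m\le r+1$,
\[
\max\Big\{\frac{2k+1}{8r},\ \frac1{m^2}\Big\}\ \le\ \delta_k(r,m)\ \le\ C\Big(\frac{k+1}r+\frac1{m^2}\Big).
\]
The lower bound holds for all $0\le k<r$ and $m\ge k+2$.
\end{theorem}

The two constraints therefore act separately. Raising $k$ increases only the term that depends on the order. While the other term dominates, and $k+1\le m/C_0$, further bias reduction costs no more than a constant factor.

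\begin{corollary}\label{c1}
Let $0\le k<r$ and $m^*=k+1+\{r/(k+1)\}^{1/2}$. There is an absolute constant $C$ such that some $d\in\mathbb S_{r,k}$ with at most $Cm^*$ nonzero weights has $\delta(d)\le C\delta_k(r)$. Conversely, any $d\in\mathbb S_{r,k}$ with $\delta(d)\le A\delta_k(r)$ has at least $c_Am^*$ nonzero weights, where $c_A>0$ depends only on $A$.
\end{corollary}

With more weights, but still a vanishing fraction of them, the constant factor disappears.

\begin{theorem}\label{t2}
Fix $k\ge0$ and $\gamma>0$, and let $r\to\infty$.

(a) If $m\ge r^{2/3+\gamma}$, then $\delta_k(r,m)/\delta_k(r)\to1$.

(b) If $m\ge r^{1/2+\gamma}$, then $\delta_k^{\rm pair}(r,m)/\delta_k(r)\to1$. If $m=o(r^{1/2})$, this ratio tends to infinity.
\end{theorem}

The next result shows that such sequences cannot be found among the symmetric ones.

\begin{theorem}\label{t3}
Every difference sequence with mirror symmetry and $m$ nonzero weights, whatever its order, satisfies
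\[
\delta(d)\ge\frac{e^{-6}}{8m\lceil\log m\rceil}.
\]
This is sharp up to the logarithm: with absolute constants, $\delta_k^{\rm sym}(r,m)\le C\{(k+1)/r+1/m\}$ whenever $C_0(k+1)\le m\le r+1$.
\end{theorem}

In particular, a sequence with mirror symmetry that comes within a fixed factor of $\delta_k(r)$ needs at least of order $r/\{(k+1)\log r\}$ nonzero weights. Another familiar shape is excluded as well. The proof of Theorem \ref{t1} shows that a sequence with only one positive weight has $\delta(d)\ge1/\{4(m-1)\}$, which is the value of Hall et al.\ (1990) at order $m-1$.

\subsection{Generating procedure}

Suppose we thin a dense transfer function, keeping $M$ suitably reweighted terms. This creates an error $\xi$ of typical size $M^{-1/2}$, which ordinarily changes $|f|^2$ by the same amount and gives $\delta$ of order $1/M$. But if $\xi$ is real and $f$ is purely imaginary, then $|f+\xi|^2=|f|^2+\xi^2$, and the change is only of size $1/M$. The phase of $f$ does not affect $\delta$, so we are free to make $f$ nearly imaginary at most frequencies. For Theorem \ref{t1} this is done in four steps.

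\begin{enumerate}
\item Take a low-pass filter $K$ with $1-K=O(\theta^{k+1})$ and bandwidth of order $(k+1)/r$ (Lemma \ref{lK}).
\item Take a short odd polynomial $S$ that is close to $\pm1$ at most frequencies, and a real function $R$ that makes $R^2+S^2$ constant (Lemma \ref{lS}).
\item Truncate $R$ to a polynomial $R_q$, and form $(R_q+\iu S)(1-K)$.
\item Keep $S$ intact. Thin the real part and the small term $SK$, preserving their moments (Lemma \ref{lT}), and normalize.
\end{enumerate}

Theorem \ref{t2} is more delicate. To reproduce the exact optimum within the same window, we have to thin a real and an imaginary part of comparable size. We make the phase real on a narrow band, and filter the imaginary error so that it stays in that band. Balancing the width of the band against the length of this filter gives the exponent $2/3$. With two sequences, each can carry one of the parts.

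\section{Sparse optimal-$k$ estimator}

The following expansion is uniform over sequences, so it applies when the order grows with $n$ and the weights have gaps.

\begin{theorem}\label{t4}
Fix $k$ and $A$. Assume that $g$ has a bounded $(k+1)$th derivative and $E(\varepsilon^4)<\infty$. Uniformly over $r\le n/4$ and $d\in\mathbb S_{r,k}$ with $\delta(d)\le A/r$, the bias of $\hat\sigma^2$ is $O\{(r/n)^{2k+2}\}$ and
\[
{\rm MSE}(\hat\sigma^2)=\frac{{\rm var}(\varepsilon^2)+4\sigma^4\delta(d)}n+O\Big\{\frac r{n^2}+\Big(\frac rn\Big)^{4k+4}\Big\}.
\]
\end{theorem}

If $r\to\infty$ and $r=o(n^{1/2})$, the remainder is $o\{1/(nr)\}$. By Theorem \ref{t2}(a), the optimal-$k$ estimator and its sparse version with $m\ge r^{2/3+\gamma}$ then both satisfy
\[
{\rm MSE}=n^{-1}{\rm var}(\varepsilon^2)+\{4+o(1)\}\sigma^4\delta_k(r)/n .
\]
They agree to second order, and the same bound holds for their biases.

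\section{Robustness}

The number of nonzero weights becomes a statistical constraint when outliers are present. M-estimators of scale based on differences were studied by Ghement et al.\ (2008). For concreteness we take
\[
\tilde\sigma=\inf\{s>0:\Psi_n(s)\ge1/2\},\qquad \Psi_n(s)=\frac1{n-r}\sum_{i=1}^{n-r}\exp\Big(-\frac{3\Delta_i^2}{2s^2}\Big).
\]
Suppose that each observation is marked independently with probability $p$, and that marked values may be replaced arbitrarily. The breakdown point is the supremum of those $p$ for which $\tilde\sigma$ stays bounded away from $0$ and $\infty$ in probability, uniformly over the replacements.

\begin{theorem}\label{t5}
Assume normal errors and a Lipschitz mean function, and fix a difference sequence with $m$ nonzero weights. The breakdown point of $\tilde\sigma$ is $1-2^{-1/m}$. Without contamination, $n^{1/2}(\tilde\sigma-\sigma)$ is asymptotically $N(0,V)$ with
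\[
\delta(d)\le V/V_0-1\le2\delta(d),
\]
where $V_0$ is the asymptotic variance of the same estimator computed from the true errors.
\end{theorem}

Consider the members of $\mathbb S_{r,k}$ whose efficiency loss $V/V_0-1$ is within a fixed, sufficiently large factor of the smallest possible. By Corollary \ref{c1}, their largest breakdown point is of order $1/m^*$. For fixed $k$ this is $r^{-1/2}$. A sequence without zeros gives order $r^{-1}$, and by Theorem \ref{t3} a sequence with mirror symmetry gives at most order $r^{-1}\log r$.

\section{Conclusion}

The zero in the sequence recommended by Dai et al.\ (2022) is the first instance of a general effect. For fixed $k$ and large $r$, almost all weights can be zero with no asymptotic loss in variance, no increase in order and no loss of vanishing moments. Within a constant factor, we have found the necessary number of weights for every pair $(r,k)$.

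Three questions remain. For a single sequence and fixed $k$, we have located the threshold for asymptotic equality only between $r^{1/2}$ and $r^{2/3+o(1)}$. We do not know whether the logarithm in Theorem \ref{t3} can be removed. Lastly, our constants are not optimized and we have run no simulations, so the results do not change any recommendation for the small orders now in use.

\section*{Appendix}

We write $\lesssim$ for an inequality up to an absolute constant, and $[a]$ for the sum of the absolute Fourier coefficients of a periodic function $a$. If $a$ is real and even and $b$ is real and odd, then $a+\iu b$ has real Fourier coefficients. Splitting the coefficients at frequency $N\ge1$ and using the Cauchy--Schwarz inequality gives Carlson's inequality
\begin{equation}\label{carl}
[a]\le2\big(N^{1/2}\|a\|+N^{-1/2}\|a'\|\big).
\end{equation}
Let $F_q(\theta)=[\sin(q\theta/2)/\{q\sin(\theta/2)\}]^2\in[0,1]$, whose coefficients are $(q-|j|)/q^2$ for $|j|<q$. Then
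\begin{equation}\label{fej}
\tfrac2{3q}\le\|F_q\|^2\le\tfrac1q,\quad \|F_q'\|\le q^{1/2},\quad \|\theta F_q\|\lesssim q^{-3/2},\quad \|\theta F_q'\|\lesssim q^{-1/2}.
\end{equation}
The first two bounds follow from the coefficients. For the others, $\sin(\theta/2)F_q$ is at most $F_q^{1/2}/q$ in modulus and has half-integer frequencies of modulus below $q$. Its norm is therefore at most $q^{-3/2}$, and that of its derivative at most $q^{-1/2}$. It remains to use $|\theta|\le\pi|\sin(\theta/2)|$.

The first lemma is a version of Maurey's sampling argument (Pisier, 1981) that preserves linear constraints exactly. It follows the rounding idea of Beck and Fiala (1981); see Bansal (2019) for a randomized form with control of the variance.

\begin{lemma}\label{lT}
Let $a$ be a real trigonometric polynomial that is even or odd, let $w_1,w_2$ be bounded real functions, and let $M\ge1$ and $k\ge0$ be integers. There is a real polynomial $a+\xi$, of the same parity and no larger degree, with at most $2M+4k+8$ nonzero coefficients, such that $[a+\xi]\le[a]$, $\xi=O(\theta^{k+1})$ and
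\[
\|\xi w_1\|\le4\|w_1\|\,[a]M^{-1/2},\qquad \|\xi^2w_2\|\le16\|w_2\|\,[a]^2M^{-1}.
\]
\end{lemma}

Proof of Lemma \ref{lT}. Assume $a\ne0$, and replace any $w_l$ of norm zero by $1$. Splitting terms if necessary, write $a=([a]/M)\sum_jx_j\psi_j$, where $0\le x_j\le1$, $\sum x_j=M$, and each $\psi_j$ is plus or minus a cosine or sine occurring in $a$. Let $\nu$ be the average of the two probability measures with densities proportional to $w_1^2$ and $w_2^2$. Put $h_X=\sum_j(X_j-x_j)\psi_j$, and let $X$ minimize
\[
\Phi(X)=\Big(1+\int h_X^4\,d\nu\Big)^{1/2}+6\sum_jX_j(1-X_j)
\]
over the polytope defined by $0\le X_j\le1$, $\sum X_j=M$ and $h_X^{(s)}(0)=0$ for $0\le s\le k$.

Suppose that $n'$ coordinates of $X$ lie strictly between $0$ and $1$. The vectors supported on these coordinates that preserve the $k+2$ equations form a space $\mathcal V$ of dimension at least $n'-k-2$. For a unit vector $v\in\mathcal V$, the second derivative of $\Phi$ along $v$ is nonnegative, and is at most
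\[
6\Big(1+\int h_X^4\,d\nu\Big)^{-1/2}\int h_X^2\Big(\sum_jv_j\psi_j\Big)^2d\nu-12 .
\]
Sum over an orthonormal basis of $\mathcal V$. By Bessel's inequality the squares $(\sum_jv_j\psi_j)^2$ add up to at most $n'$ at each point, and $\int h_X^2\,d\nu\le(\int h_X^4\,d\nu)^{1/2}$. Hence $0\le6n'-12\dim\mathcal V$, so $n'\le2k+4$. At most $M$ coordinates equal $1$, so $X$ has at most $M+2k+4$ nonzero coordinates. Each contributes at most two exponentials.

Finally, $\Phi(X)\le\Phi(x)\le7M$. Thus $\xi=([a]/M)h_X$ has $L^4(\nu)$ norm at most $7^{1/2}[a]M^{-1/2}$. Its $L^4$ norm under either component of $\nu$ is at most $2^{1/4}$ times this, which gives both bounds. \hfill$\square$

\begin{lemma}\label{lK}
For all integers $k\ge0$ and $q\ge1$ there is a real even trigonometric polynomial $K$, of degree at most $2(k+1)q$, such that $1-K=O(\theta^{k+1})$, $0\le K\le\min(1,2F_q)$, $|K'|\le2|F_q'|$ and $[K]\lesssim1$.
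\end{lemma}

Proof of Lemma \ref{lK}. Let $\ell=k+1$, and let $P$ be the Bernstein polynomial of degree $2\ell$ of the function $\min(1,2x)$. Then $P(0)=0$, and $0\le P\le1$ and $0\le P'\le2$ on $[0,1]$. Also
\[
1-P(x)=\sum_{j<\ell}\Big(1-\frac j\ell\Big)\binom{2\ell}jx^j(1-x)^{2\ell-j}
\]
is divisible by $(1-x)^{\ell+1}$. Take $K=P(F_q)$. The last bound follows from (\ref{carl}) and (\ref{fej}). \hfill$\square$

\begin{lemma}\label{lS}
For each integer $N\ge1$ there is a real odd trigonometric polynomial $S$, of degree below $2N$ and with $|S|\le1$, such that $R=(1+N^{-1}-S^2)^{1/2}$ satisfies $\|R\|^2\lesssim N^{-1}$, $\|R'\|^2\lesssim N$ and $[R]\lesssim1$.
\end{lemma}

Proof of Lemma \ref{lS}. Integrals in $t$ are taken with respect to $dt/(2\pi)$. Let $u=F_N/\|F_N\|$. By (\ref{fej}) and the Cauchy--Schwarz inequality,
\[
\int|t|u^2\lesssim N^{-1},\qquad \int|t|u'^2\lesssim N,\qquad \int u'^2\lesssim N^2 .
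\]
Put $S(\theta)=\int u(t)^2\sgn\sin(\theta-t)$. For $0<\theta<\pi$, let $B_\theta=\{t\in[-\pi,\pi]:\sin(\theta-t)<0\}$. This set is contained in $\{|t|\ge\min(\theta,\pi-\theta)\}$, so each $t$ belongs to $B_\theta$ for a set of $\theta$ of length at most $2|t|$. We have
\[
1-S(\theta)=2\int_{B_\theta}u^2,\qquad S'(\theta)=-4\int_{B_\theta}uu'.
\]
The first identity gives $\int_0^\pi(1-S)\,d\theta\lesssim N^{-1}$. Hence $\|R\|^2\lesssim N^{-1}$, and the set where $S<0$ has length $\lesssim N^{-1}$ in $(0,\pi)$.

The Cauchy--Schwarz inequality gives $S'^2\le8(1-S)\int_{B_\theta}u'^2$. Applied on the complement of $B_\theta$, it gives $S'^2\le8(1+S)\int u'^2$. Since $R'^2\le S'^2/R^2$, we obtain $R'^2\le8\int_{B_\theta}u'^2$ where $S\ge0$, and $R'^2\lesssim N^2$ where $S<0$. Integrating over $\theta$ yields $\|R'\|^2\lesssim N$, and (\ref{carl}) then yields $[R]\lesssim1$. \hfill$\square$

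\pf{Theorem \ref{t1}}

\emph{Lower bound.} Let $d$ have $m_+$ positive and $m_-$ negative weights. A negative $D_c$ requires two weights of opposite sign at distance $c$, so at most $m_+m_-$ of the $D_c$ are negative. By (\ref{mom}) these add up to at most $-1/2$. Therefore
\begin{equation}\label{count}
\delta(d)\ge1/(4m_+m_-)\ge1/m^2 .
\end{equation}
Next, define the even polynomial $Q$ of degree $2k$ by $Q(r\sin t)=\sin\{(2k+1)t\}/\{(2k+1)\sin t\}$. Then $Q(0)=1$, and $|Q(c)|\le\min(1,\lambda/c)$ for $0<c\le r$, where $\lambda=r/(2k+1)$. So $\sum_{c=1}^rQ(c)^2\le\int_0^\infty\min(1,\lambda/x)^2dx=2\lambda$. By (\ref{mom}), $\sum_cD_cQ(c)=-1/2$, and hence $\delta(d)\ge1/(8\lambda)$.

\emph{Upper bound.} Put
\[
q=\Big\lfloor\frac r{8(k+1)}\Big\rfloor,\qquad M=\Big\lfloor\frac m{16}\Big\rfloor,\qquad N=\min(M,\lfloor q^{1/2}\rfloor).
\]
Taking $C_0\ge32$ large makes $q$ and $M$ as large as we wish. Let $K$, $S$ and $R$ be as in Lemmas \ref{lK} and \ref{lS}, and let $R_q$ be the Fourier sum of $R$ up to degree $q$. Then $\|R-R_q\|\le\|R'\|/q\lesssim q^{-1/2}$. Set
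\[
U=R_q(1-K),\qquad W=SK .
\]
We have $[U]\le[R](1+[K])\lesssim1$ and $\|U\|\lesssim N^{-1/2}$. Bernstein's inequality gives $|S'|\le2N$, so $|S|\le2N|\theta|$. By (\ref{fej}), $\|W\|\lesssim Nq^{-3/2}$ and $\|W'\|\lesssim Nq^{-1/2}$. Applying (\ref{carl}) at frequency $q$, we get
\[
[W]\lesssim N/q\le q^{-1/2}.
\]

Use Lemma \ref{lT} to thin $U$ to $U+\xi$ with $(w_1,w_2)=(U,1)$, and $W$ to $W+\zeta$ with $w_1=w_2=1$. Define
\[
f=(U+\xi)+\iu(S-W-\zeta)=(R_q+\iu S)(1-K)+\xi-\iu\zeta .
\]
This polynomial has real coefficients and is $O(\theta^{k+1})$. Its degree is at most $4(k+1)q\le r/2$. It has at most $4N+2(2M+4k+8)\le8M+16(k+1)\le m$ nonzero coefficients.

With $\kappa=1+N^{-1}=R^2+S^2$,
\[
|f|^2-\kappa=(R_q^2-R^2)(1-K)^2+\kappa(K^2-2K)+2\xi U-2\zeta S(1-K)+\xi^2+\zeta^2 .
\]
The functions $R$, $R_q$, $S$ and $K$ are bounded by an absolute constant. The first two terms and the two terms involving $\zeta$ therefore have norm $\lesssim q^{-1/2}$. Also $\|\xi^2\|\lesssim M^{-1}$ and $\|\xi U\|\lesssim(MN)^{-1/2}\lesssim M^{-1}+q^{-1/2}$. Thus $\||f|^2/\kappa-1\|^2\lesssim q^{-1}+M^{-2}$, which is below $1/2$ if $C_0$ is large. Now (\ref{norm}) completes the proof. \hfill$\square$

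\pf{Corollary \ref{c1}}

Every member of $\mathbb S_{r,k}$ has at least $k+2$ nonzero weights. If $r+1<C_0(k+1)$, this proves the converse, and the optimal-$k$ sequence itself proves the first claim. Otherwise, Theorem \ref{t1} with $m=r+1$ shows that $\delta_k(r)$ is of exact order $(k+1)/r$. The first claim follows by taking $m=\min(r+1,\lceil C_0m^*\rceil)$, and the converse follows from (\ref{count}). \hfill$\square$

\bigskip
For Theorem \ref{t2} we need a nearly optimal limiting shape whose dominant weight is at the center of the window. Below, $k$ is fixed and $\hat u(\omega)=\int u(x)e^{\iu x\omega}dx$. Let $A_k=\liminf_r2r\delta_k(r)$, which is positive and finite by Theorem \ref{t1}.

\begin{lemma}\label{lP}
For each $\eta>0$ there is a real smooth function $u$, supported in $[-1/2-\eta,1/2+\eta]$, such that $G=1-\hat u$ satisfies $G(\omega)=O(\omega^{k+1})$ and
\[
\frac1{2\pi}\int(|G|^2-1)^2\,d\omega\le A_k+\eta .
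\]
\end{lemma}

Proof of Lemma \ref{lP}. \emph{Step 1: a limit.} Take optimal-$k$ sequences along a subsequence with $2r\delta_k(r)\to A_k$. Put $\Gamma_r(x)=rD_c$ for $(c-1)/r<|x|\le c/r$. Then $\int\Gamma_r^2=2r\delta_k(r)$, so a further subsequence converges weakly in $L^2[-1,1]$ to a real even $\Gamma$ with $\int\Gamma^2\le A_k$. Since $\sum|D_c|\le\{r\delta_k(r)\}^{1/2}$ is bounded, $2\sum_cD_c\psi(c/r)\to\int\psi\Gamma$ for every continuous even $\psi$.

Let $H=\hat\Gamma$. Taking $\psi(x)=\cos\omega x$ shows that $1+H\ge0$. Taking $\psi(x)=x^{2s}$ and using (\ref{mom}) shows that $1+H=O(\omega^{2k+2})$. By Plancherel's identity, $(2\pi)^{-1}\int H^2\le A_k$.

\emph{Step 2: factorization,} as in Krein (1958). For $0<t<1$ we have $1+tH\ge1-t$. By the Wiener--L\'evy theorem, $\log(1+tH)=\hat\lambda$ for a real even $\lambda\in L^1$. Since $|\log(1+tH)|\le|H|/(1-t)$, also $\lambda\in L^2$. Let $\lambda_\pm$ be its restrictions to the two half-lines. Expanding the exponential gives
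\[
E_t:=\exp(\hat\lambda_+)=1+\hat v_t,
\]
with $v_t\in L^1\cap L^2$ real and supported in $[0,\infty)$. We have $|E_t|^2=1+tH$. The identity $E_t=(1+tH)\exp(-\hat\lambda_-)$ shows that $v_t$ is supported in $[0,1]$.

The $E_t$ are entire functions of exponential type at most $1$, uniformly bounded on the real line, so they form a normal family. Any limit as $t\to1$ has squared modulus $1+H$ on the line. Hence $E_t^{(s)}(0)\to0$ for $s\le k$.

\emph{Step 3: centering.} Fix a smooth odd $\psi$ with $0\le\psi'\le1/2$, $\psi=0$ on $[0,1]$, and $\psi(y)=y/2-1$ for $y\ge3$. For $T$ a positive multiple of $2\pi$, put $w_T(\omega)=\exp\{\iu T\psi(\omega/T)\}$. It equals $1$ for $|\omega|\le T$ and $e^{\iu\omega/2}$ for $|\omega|\ge3T$.Let $G_0=e^{-\iu\omega/2}(w_T+\hat v_t)$. It is bounded uniformly in $t$ and $T$, and equals $e^{-\iu\omega/2}E_t$ near zero. Also
\[
|G_0|^2-1=tH+2\,{\rm Re}\{(\bar w_T-1)\hat v_t\},
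\]
and the last term tends to zero in $L^2$ as $T\to\infty$.

Now $G_0-1$ is the transform of the real function $v_t(x+1/2)+p_T(x)$, where $\hat p_T=e^{-\iu\omega/2}w_T-1$. The first summand is supported in $[-1/2,1/2]$. For the second, one integration by parts gives
\[
p_T(x)=\frac T{2\pi x}\int\{\psi'(y)-\tfrac12\}\,e^{\iu T\{\psi(y)-y/2-xy\}}\,dy .
\]
The amplitude has compact support, and the derivative of the phase is at least $|x|-1/2$ in modulus. Repeated integration by parts shows that $p_T(x)=O\{T(T|x|)^{-a}\}$ for every $a$, uniformly on $|x|\ge1/2+\eta/2$.

We make three corrections to $v_t(x+1/2)+p_T(x)$. First, remove its part on $|x|\ge1/2+\eta/2$. Second, mollify it. Third, add a real combination of $k+1$ fixed smooth functions on $[-1/2,1/2]$ with a nonsingular moment matrix, so that one plus the transform is exactly $O(\omega^{k+1})$. Call the result $-u$.

Choose $t$ close to $1$, then $T$ large, then the mollifier narrow. All three corrections are then arbitrarily small in $L^1$, in $L^2$ and in their moments up to order $k$. Their transforms are small both uniformly and in $L^2$. Since $G_0$ is uniformly bounded, $|G|^2-|G_0|^2$ is arbitrarily small in $L^2$. \hfill$\square$

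\pf{Theorem \ref{t2}}

We may assume $\gamma<1/3$. Fix $\eta>0$, and take $u$ and $G$ from Lemma \ref{lP}. Constants may now depend on $k$, $\gamma$ and $\eta$. Call a function \emph{negligible} if it and its first $k$ derivatives are uniformly $O(r^{-a})$ for every $a$.

\emph{The dense model.} Put $\rho=r/(1+3\eta)$ and
\[
U+\iu W=\sum_j\rho^{-1}u(j/\rho)e^{\iu j\theta},
\]
with $U$ real and even and $W$ real and odd. Their degrees are at most $(1/2+\eta)\rho$. Also $[U]+[W]=O(1)$ and $\|U\|^2+\|W\|^2=O(1/r)$. By Poisson summation, $1-U-\iu W-G(\rho\theta)$ is negligible on $[-\pi,\pi]$. Therefore $\Pi=(1-U)^2+W^2$ satisfies
\begin{equation}\label{dense}
\limsup_r\ r\|\Pi-1\|^2\le(1+3\eta)(A_k+\eta).
\end{equation}

Let $\mu=r^{-1/3}$ for part (a) and $\mu=r^{-1/2}$ for part (b). Since $\hat u$ decays faster than any power, $U$ and $W$ are negligible on $\mu/2\le|\theta|\le\pi$. Choose two real smooth periodic functions, with $s$th derivatives $O(\mu^{-s})$ for each $s\ge0$:
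\begin{itemize}
\item an odd function $\phi$ that vanishes within distance $\mu$ of $0$ and of $\pi$, and equals $\pi/2$ on $[2\mu,\pi-2\mu]$;
\item an even function $h$ that equals $1$ for $|\theta|\le\mu/2$ and vanishes for $\mu\le|\theta|\le\pi$.
\end{itemize}
Then $\|\cos\phi-U\|^2=O(\mu)$, $\|h^2\|^2=O(\mu)$ and $h\sin\phi=0$.

\emph{Part (a).} Apply Lemma \ref{lT} twice. Thin $U$ to $U+\xi$, with $M_1=\lceil r^{2/3+\gamma/4}\rceil$ and weights $(\cos\phi-U,\,1)$. Thin $W$ to $W+\zeta$, with $M_2=\lceil r^{1/3+\gamma/4}\rceil$ and weights $(h^2W,\,h^2)$. Put
\[
f=e^{\iu\phi}-(U+\xi)-\iu h(W+\zeta).
\]
The function $|e^{\iu\phi}-U-\iu hW|^2$ equals $\Pi$ for $|\theta|\le\mu/2$, and elsewhere both differ negligibly from $1$. Using $h\sin\phi=0$, we obtain, up to a negligible term,
\[
|f|^2-\Pi=-2\xi(\cos\phi-U)+2\zeta h^2W+\xi^2+h^2\zeta^2 .
\]
The squared norms of these four terms are $O(\mu/M_1)$, $O\{1/(rM_2)\}$, $O(M_1^{-2})$ and $O(\mu/M_2^2)$. Each is $o(1/r)$.

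It remains to make $f$ a polynomial. The Fourier coefficients of $e^{\iu\phi}$ and $h$ are real, and are $O\{(\mu|j|)^{-s}\}$ for every $s$. Truncating both at degree $N=\lceil\mu^{-1}r^{\gamma/2}\rceil$ thus changes $f$ negligibly, because the first $k$ derivatives of $W+\zeta$ are $O(r^k)$.

Before truncation, $f=1-U-\iu W-\xi-\iu\zeta$ near zero. After truncation, its derivatives at zero up to order $k$ are therefore $O(r^{-a})$ for every $a$. We make them vanish by a negligible real change in the coefficients at frequencies $0,\dots,k$, which amounts to solving a fixed Vandermonde system.

For large $r$, the resulting polynomial has degree at most $(1/2+\eta)\rho+N\le r/2$. It has $O(M_1+NM_2)=O(r^{2/3+3\gamma/4})$ nonzero coefficients, hence fewer than $m$. By (\ref{norm}) and (\ref{dense}),
\[
\limsup_r 2r\delta_k(r,m)\le(1+3\eta)(A_k+\eta).
\]
Let $\eta\to0$. Since $\delta_k(r,m)\ge\delta_k(r)$, both $2r\delta_k(r,m)$ and $2r\delta_k(r)$ converge to $A_k$.

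\emph{Part (b).} Take $M_1=M_2=\lceil r^{1/2+\gamma/4}\rceil$, and use the weights $(W,1)$ when thinning $W$. Put
\[
f_1=e^{\iu\phi}-(U+\xi),\qquad f_2=\iu(W+\zeta).
\]
Up to a negligible term,
\[
|f_1|^2+|f_2|^2-\Pi=-2\xi(\cos\phi-U)+2\zeta W+\xi^2+\zeta^2 .
\]
The squared norm is $O(\mu/M_1+M_1^{-2})=o(1/r)$. Truncating and correcting as in (a) leaves two polynomials with $O(r^{1/2+\gamma/2})$ nonzero coefficients each, and the first assertion follows as before.

For the second assertion, a pair has at most $m^2/2$ negative $D_c$. The argument for (\ref{count}) gives $\delta_k^{\rm pair}(r,m)\ge1/(2m^2)$, whereas $\delta_k(r)=O(1/r)$. \hfill$\square$

\pf{Theorem \ref{t3}}

By mirror symmetry, $e^{-\iu s\theta}f(2\theta)$ is real or purely imaginary. Dividing by $\iu$ if necessary, we obtain a real function $b$ with $m$ frequencies, $b(0)=0$ and $\|b^2-1\|^2=2\delta$.

Let $N=2m\lceil\log m\rceil$. For points $\theta_1,\dots,\theta_N$, the matrix $B$ with entries $b(\theta_j-\theta_l)$ has rank at most $m$ and zero diagonal. Let $\Sigma$ have zero diagonal, and let its other entries be the signs $\pm1$ of those of $B$, with either sign at a zero. Since $||b|-1|\le|b^2-1|$, averaging over independent uniform points shows that for some choice
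\[
\sum_{j,l}(B_{jl}-\Sigma_{jl})^2\le2\delta N^2 .
\]

Modulo $2$, $\Sigma$ is the matrix with zero diagonal and ones elsewhere, whose determinant is $\pm(N-1)$. As $N$ is even, $\det\Sigma$ is an odd integer, so $|\det\Sigma|\ge1$.

The $m$ largest singular values of $\Sigma$ are at most $N$. By the Eckart--Young theorem, the squares of the others add up to at most $2\delta N^2$. The inequality between the arithmetic and geometric means, together with $N-m\ge N/2$, gives
\[
1\le(\det\Sigma)^2\le N^{2m}(4\delta N)^{N-m}.
\]
Hence $4\delta N\ge N^{-4m/N}\ge e^{-6}$, because $N\le m^3$ for $m\ge2$. This is the lower bound.

For the upper bound, take $q$, $M$ and $K$ as in the proof of Theorem \ref{t1}, and thin $K$ to $K+\xi$ with $w_1=w_2=1$. The even polynomial $f=1-K-\xi$ satisfies all the constraints, and $\|f^2-1\|^2\lesssim q^{-1}+M^{-1}$. Apply (\ref{norm}). \hfill$\square$

\pf{Theorem \ref{t4}}

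Write $(\Delta_i)=\tilde DY$ and $D=\tilde D^T\tilde D$, and let $g$ also denote the mean vector. The operator norm of $D$ is at most $\sup|f|^2\le1+2A^{1/2}$.

Factor $f=(1-e^{\iu\theta})^{k+1}\varphi$. Taylor's formula and Bernstein's inequality give $|f(\theta)|=O(|r\theta|^{k+1})$, so $\sup|\varphi|=O(r^{k+1})$. The vector $\tilde Dg$ is obtained by applying the filter $\varphi$ to the $(k+1)$th differences of $g$, each of which is $O(n^{-k-1})$. The bias $\beta=g^TDg/(n-r)$ is therefore $O\{(r/n)^{2k+2}\}$.

Let $v$ be the vector of diagonal entries of $D$. The variance formula for a quadratic form gives
\[
(n-r)^2{\rm var}(\hat\sigma^2)=2\sigma^4{\rm tr}(D^2)+\{E(\varepsilon^4)-3\sigma^4\}v^Tv+4\sigma^2g^TD^2g+4E(\varepsilon^3)g^TDv .
\]
Here ${\rm tr}(D^2)=(n-r)+2\sum_c(n-r-c)D_c^2=n(1+2\delta)+O(r)$. The entries of $v$ lie in $[0,1]$, and all but at most $2r$ equal $1$. Thus $v^Tv=n+O(r)$. Since $\tilde D$ annihilates constants, $\tilde Dv$ has Euclidean norm $O(r^{1/2})$. The last two terms are then $O\{n\beta+(n\beta r)^{1/2}\}=O(n^2\beta^2+r)$. Dividing by $(n-r)^2$ and adding $\beta^2$ proves the expansion. \hfill$\square$

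\pf{Theorem \ref{t5}}

Without contamination, $\Delta_i=\sigma Z_i+O(1/n)$, where $(Z_i)$ is a stationary $r$-dependent standard Gaussian sequence with correlations $D_c$. Put
\[
a(s)=E\exp\{-3\sigma^2Z_1^2/(2s^2)\}=(1+3\sigma^2/s^2)^{-1/2},
\]
so that $a(\sigma)=1/2$ and $a'(\sigma)>0$. With $X_i=\exp(-3Z_i^2/2)$, a Taylor expansion gives
\[
\Psi_n(\sigma+tn^{-1/2})=\frac1{n-r}\sum_iX_i+a'(\sigma)tn^{-1/2}+o_p(n^{-1/2}).
\]
Since $\Psi_n$ is monotone, the central limit theorem for $r$-dependent sequences yields asymptotic normality with $V/V_0-1=2\sum_c{\rm corr}(X_1,X_{1+c})$. A Gaussian integral gives $E(X_1X_{1+c})=(16-9D_c^2)^{-1/2}$, whence
\[
{\rm corr}(X_1,X_{1+c})=\frac{(1-9D_c^2/16)^{-1/2}-1}{4/\sqrt7-1}.
\]
As a function of $D_c^2$ this is convex, equals $0$ at $0$ and $1$ at $1$, and has slope above $1/2$ at $0$. It therefore lies between $D_c^2/2$ and $D_c^2$.

Under contamination, the fraction of differences involving no marked observation tends in probability to $\alpha=(1-p)^m$. For fixed $s$, uniformly over the replacements,
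\[
\alpha a(s)-o_p(1)\le\Psi_n(s)\le\alpha a(s)+1-\alpha+o_p(1).
\]
If $\alpha>1/2$, the upper bound is below $1/2$ for small $s$, and the lower bound is above $1/2$ for large $s$. So $\tilde\sigma$ stays bounded away from $0$ and $\infty$. If $\alpha<1/2$, replace the marked values by a large multiple of a generic vector. Every affected difference then becomes arbitrarily large, and so does $\tilde\sigma$. The boundary $\alpha=1/2$ corresponds to $p=1-2^{-1/m}$. \hfill$\square$

\end{document}
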